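# Restarted Accelerated Mirror Descent Can Converge to a Non-Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We examine the accelerated mirror descent ODE of Krichene, Bayen and Bartlett, with parameter $r\ge2$, restarted from its primal point after epochs of lengths $1\le T_0\le T_1\le\cdots$. It minimizes every smooth convex function, for every bounded strongly convex distance generating function on a compact convex set, if and only if the partial sums of $\sum_j(1+r/2)^{-j}\log(T_{j+1}/T_j^{r+1})$ are unbounded above. Constant, doubled and even repeatedly squared periods can therefore lead to a non-optimal vertex of a planar linear program. For maximum-entropy mirror maps of finite sets we obtain a second exact criterion, by which $T_j=(j+1)^\gamma$ is safe precisely when $\gamma>1/2$. On a three-dimensional problem, speed restart fails from an open set of initial points, and gradient restart fails from at least one. Periodic restart can also make the direct Euler scheme fail. For the algorithm with a correction step we prove less: under periodic restart, it has no vanishing error bound in terms of $k\sqrt s$ alone, where $k$ counts iterations and $s$ is the step size.

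## 1 Introduction

Let $f$ be a convex function with Lipschitz gradient, to be minimized over a compact convex set $\mathcal X$, and let $f^\star$ be its minimum. Krichene, Bayen and Bartlett [8] introduced an ODE in which a dual variable collects gradients and a primal variable averages the mirror images of the dual variable. They proved an $\mathcal O(1/t^2)$ rate for every Lipschitz mirror map. They also carried over the gradient restart of O'Donoghue and Candès [10] and the speed restart of Su, Boyd and Candès [13]. Both improved convergence in their experiments on the simplex, and they left a rigorous analysis open.

In this article we determine how much restarting the ODE tolerates. Guarantees for restarted non-Euclidean methods are known under error bounds that control the distance term by the optimality gap [5, 11]. Outside that setting, resetting the mirror variable to the primal point is used as a heuristic [7, 8, 12]. We show that this reset can destroy convergence of the function values, even for a linear objective. It discards dual information, and the averaging in the ODE can make this loss outweigh the progress of each epoch.

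The closest negative result we know is that of Chen, Li and So [3]: Bregman methods can linger near a non-optimal boundary point for any prescribed finite time. In our examples the trajectory converges to such a point. Bolte and Pauwels [2] constructed mirror descent iterates that have no limit, although their values tend to the minimum. In Euclidean geometry, Bao et al. [1] showed that gradient restart may never be triggered. The kind of failure we look for was suggested by Mascarenhas's example [9], in which long-step affine scaling converges to a non-optimal vertex.

Section 2 reviews the ODE and explains why restart is harmless for the entropy on the simplex. Section 3 characterizes the nondecreasing schedules that are safe for all bounded strongly convex distance generating functions (Theorem 1). Its counterexample depends on the schedule and has a nondifferentiable distance generating function, as [8] permits. Section 4 uses one fixed analytic example, a $3\times3$ log-permanent. It gives the exact criterion for maximum-entropy mirror maps, and the exact order of the error for schedules that do not grow too fast (Theorem 2). Section 5 treats the two adaptive heuristics in continuous time (Theorem 3), and Section 6 treats periodic restart in discrete time (Theorem 4).

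## 2 The accelerated mirror descent ODE and its restarts

### 2.1 The ODE

Fix $r\ge2$. All norms are Euclidean. An *instance* consists of:

- a compact convex set $\mathcal X\subset\mathbb R^n$ with nonempty interior;
- a closed, strongly convex distance generating function (d.g.f.) $\psi$, bounded on $\mathcal X$ and infinite elsewhere;
- a convex $f$ with Lipschitz gradient, and a point $x_0\in\operatorname{int}\mathcal X$.

A set such as the simplex is viewed inside its affine hull. The mirror map $\nabla\psi^*:\mathbb R^n\to\mathcal X$ is Lipschitz. For $z_0\in\partial\psi(x_0)$, the system

$$
\dot X=\frac rt\big(\nabla\psi^*(Z)-X\big),\qquad \dot Z=-\frac tr\nabla f(X),\qquad (X,Z)(0)=(x_0,z_0) \tag{1}
$$

has a unique $C^1$ solution on $[0,\infty)$ [8, Theorem 1]. With $Y=\nabla\psi^*(Z)$, the first equation reads

$$
X(t)=\int_0^1 r\theta^{r-1}\,Y(\theta t)\,d\theta. \tag{2}
$$

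Let $x^\star$ be a minimizer. Write $\delta(t)=f(X(t))-f^\star$ and $D(x,z)=\psi(x)+\psi^*(z)-\langle z,x\rangle\ge0$. Part (a) below is the Lyapunov inequality of [8]. Part (b) follows from an identity of Diakonikolas and Jordan [4, Lemma 2.3].

**Lemma 1.** *For all $t>0$:*

*(a) $t^2\delta(t)+r^2D(x^\star,Z(t))\le r^2D(x^\star,z_0)$;*

*(b) $\delta(t)\le\frac{r+2}{t^{r+2}}\int_0^t\theta^{r+1}\delta(\theta)\,d\theta\le\delta(0)$.*

*Proof.* The left side of (a) has derivative $2t\delta-rt\langle\nabla f(X),X-x^\star\rangle\le0$.

For (b), let $W(t)=\int_0^tr\theta^{r-1}D(Y(\theta),Z(t))\,d\theta\ge0$. Since $D(Y(t),Z(t))=0$,
$$\dot W=t^r\langle\dot Z,Y-X\rangle=-t^{r+2}\dot\delta/r^2.$$
Integration by parts gives the first inequality. The middle term $H$ of (b) then satisfies $\dot H=\frac{r+2}t(\delta-H)\le0$ and $H(0^+)=\delta(0)$. □

### 2.2 Restart

A *schedule* is a sequence of epoch lengths $T_j>0$. Epoch $j$ runs (1) from $x_j$ and any $z_j\in\partial\psi(x_j)$, with the clock set to zero, and returns $x_{j+1}=X(T_j)$. By (2), all $x_j$ are interior points. By Lemma 1(b), $f(x_j)$ is nonincreasing. We call a schedule *safe* for a class of instances if $f(x_j)\to f^\star$ on each of them.

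**Proposition 1.** *Suppose that $\nabla\psi^*$ maps into $\operatorname{int}\mathcal X$, that $\psi$ is differentiable there, and that $\Phi(y)=D(x^\star,\nabla\psi(y))$ is convex. Then, for every schedule,*
$$f(x_N)-f^\star\le\frac{r(r+2)\,\Phi(x_0)}{\sum_{j<N}T_j^2}.$$

*Proof.* Jensen's inequality in (2), followed by both parts of Lemma 1, gives
$$\Phi(x_{j+1})\le\Phi(x_j)-\frac1{rT_j^r}\int_0^{T_j}t^{r+1}\delta(t)\,dt\le\Phi(x_j)-\frac{T_j^2\,(f(x_{j+1})-f^\star)}{r(r+2)}.$$
Sum over $j$ and use the monotonicity of $f(x_j)$. □

This use of convexity is familiar from Euclidean restart theory [6]. The proposition covers the entropy on the simplex, which is the geometry tested in [8]. The assumptions of [8], however, do not make $\Phi$ convex.

## 3 Continuous-time restart with a general mirror map

### 3.1 Derivation of the threshold

Let $T_j\ge1$, put $\beta=1+r/2$, and let $\rho(x)$ be the distance from $x$ to $\partial\mathcal X$. This function is concave and nonnegative on $\mathcal X$. Constants in this subsection depend only on $r$ and the instance.

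If $z\in\partial\psi(x)$, then $\|z\|\rho(x)\le\sup_{\mathcal X}\psi-\inf_{\mathcal X}\psi$. Hence $D(x^\star,z)\le C/\rho(x)$, and Lemma 1(a) gives

$$f(x_{j+1})-f^\star\le\frac{C}{\rho(x_j)\,T_j^2}. \tag{3}$$

During epoch $j$ we have $\|Y(t)-x_j\|\le Ct^2$. For a small constant $\kappa>0$, it follows that $\rho(Y(t))\ge\rho(x_j)/2$ whenever $t\le\kappa\sqrt{\rho(x_j)}$, and this time is at most $1$. By (2) and concavity,

$$\rho(x_{j+1})\ge\tfrac12\kappa^r\,\rho(x_j)^\beta\,T_j^{-r}. \tag{4}$$

Iterating (4) leads to the quantity
$$\Theta_j=2\beta^{-j}\log T_j-r\sum_{i<j}\beta^{-i-1}\log T_i,$$
whose increments are $\Theta_{j+1}-\Theta_j=2\beta^{-j-1}\log(T_{j+1}/T_j^{r+1})$. These two simple estimates give the exact threshold.

**Theorem 1.** *A schedule $1\le T_0\le T_1\le\cdots$ is safe for all instances if and only if*

$$\sup_N\ \sum_{j<N}\Big(1+\frac r2\Big)^{-j}\log\frac{T_{j+1}}{T_j^{\,r+1}}=\infty. \tag{5}$$

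*If (5) fails, there are a triangle $\mathcal X\subset\mathbb R^2$, a d.g.f. $\psi$, a linear $f$, and a nonempty open set of initial points from which $x_j$ converges to a non-optimal vertex.*

For example, the schedule $T_{j+1}=T_j^\gamma$, with $T_0>1$ and $\gamma\ge1$, is safe exactly when $\gamma>r+1$.

*Proof of sufficiency.* Condition (5) says that $\sup_j\Theta_j=\infty$. Take logarithms in (4), divide by $\beta^{j+1}$ and sum. This gives
$$\log(1/\rho(x_j))\le2\log T_j+\beta^j(C'-\Theta_j).$$
By (3), $f(x_{j+1})-f^\star\le C\exp(\beta^j(C'-\Theta_j))$. The right side tends to zero along a subsequence, and the left side is nonincreasing. □

### 3.2 A matching construction

We place a chain of thin triangles along one edge of $\mathcal X$. During an epoch that starts in one triangle, $Y$ will pause at each vertex of the next. The average (2) then lands inside that next triangle, where $\psi$ is much steeper.

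Suppose that $\Theta=\sup_j\Theta_j<\infty$. Put $\tau_j=T_j^2$ and $\tau_{-1}=1$, and define
$$\Delta_j=\frac{2^{-j-1}}{\tau_{j-1}},\qquad u_j=\sum_{i\ge j}\Delta_i\le1,\qquad \sigma_j=\frac34\sum_{0\le i<j}\tau_i,$$
$$h_0=e^{-6-\Theta},\qquad h_{j+1}=h_j^\beta\,T_j^{-r},\qquad K_j=\frac{2^{-j-5}}{h_j}.$$
Solving the recursion, and using $\beta\ge2$, we find
$$1/h_j=\tau_je^{\beta^j(6+\Theta-\Theta_j)}\ge320\,(j+1)2^j\tau_j.$$
Consequently,

$$K_j\ge10(j+1)\tau_j,\qquad K_{j+1}\ge20K_j,\qquad h_j\le\frac{\Delta_j}{100},\qquad K_jh_j=\frac{\tau_{j-1}\Delta_j}{16}. \tag{6}$$

In coordinates $(u,v)$, let
$$P_j=(u_j,0),\qquad R_j=(u_j-\Delta_j/2,\,h_j),\qquad M=(-2,1),$$
$$\mathcal T_j=\operatorname{conv}\{P_j,R_j,P_{j+1}\},\qquad \mathcal X=\operatorname{conv}\{0,P_0,M\}.$$
Each $R_j$ belongs to $\mathcal X$, because its abscissa is in $[0,u_0-1/4]$ and its height is below $1/12$. On the compact set $\mathcal V=\{0,M,P_0,R_0,P_1,R_1,\dots\}$, set
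$$\varphi(P_j)=\sum_{i<j}\sigma_i\Delta_i,\qquad \varphi(R_j)=\frac{\varphi(P_j)+\varphi(P_{j+1})}2-K_jh_j,$$
$$\varphi(0)=\sum_{i\ge0}\sigma_i\Delta_i,\qquad\varphi(M)=1.$$
Since $\sigma_i\Delta_i\le i2^{-i-1}$ and $K_jh_j=2^{-j-5}$, the function $\varphi$ is continuous on $\mathcal V$ with values in $[-1,1]$. Its convex envelope $\bar\varphi$ is therefore closed, with domain $\mathcal X$, and bounded there. Take
$$\psi=\bar\varphi+\frac\mu2\|\cdot\|^2,\qquad \mu=\frac{0.6^{r/2}-0.5^{r/2}}{200},\qquad f(u,v)=2r(u+v).$$

**Lemma 2.** *The function $\psi$ is differentiable on $\operatorname{int}\mathcal T_j$. An epoch of length $T_j$ that starts in $\operatorname{int}\mathcal T_j$ ends in $\operatorname{int}\mathcal T_{j+1}$.*

The proof is in Section A of the supplementary material.

*Proof of necessity in Theorem 1.* If $x_0\in\operatorname{int}\mathcal T_0$, then $x_j\in\operatorname{int}\mathcal T_j$ for all $j$, so $x_j\to0$. But $f(0)=0>-2r=f(M)$. □

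## 4 Example: maximum-entropy mirror maps

The entropic mirror map extends from the simplex to any finite set $\mathcal V$ that affinely spans $\mathbb R^n$. Given weights $\omega_y>0$, take
$$\psi^*(z)=\log\sum_{y\in\mathcal V}\omega_ye^{\langle z,y\rangle},\qquad\mathcal X=\operatorname{conv}\mathcal V.$$
Then $\nabla\psi^*(z)$ is the mean of the Gibbs distribution proportional to $\omega_ye^{\langle z,y\rangle}$, and $\nabla\psi^*$ is a diffeomorphism onto $\operatorname{int}\mathcal X$ [14]. The conjugate $\psi$ is bounded on $\mathcal X$ and strongly convex. We call these *maximum-entropy instances*.

### 4.1 A four-point example

All remaining counterexamples are built from

$$\psi^*(z)=\log\big(1+e^{z_1}+3e^{z_2/3}+e^{z_2-z_1}\big). \tag{7}$$

This is the log-permanent of the circulant matrix with first row $(1,e^{z_1/3},e^{(z_2-z_1)/3})$. It thus describes exponential weights on the six permutations of a circulant $3\times3$ assignment problem. The four points of $\mathcal V$ are $(0,0)$, $(1,0)$, $(0,1/3)$ and $(-1,1)$: the vertices of a triangle and its barycenter.

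For $0<\epsilon\le1\le a$, let $b=3a+\epsilon$, $c=(b,3a)$ and $f(x)=\langle c,x\rangle$. The four points cost $0$, $b$, $a$ and $-\epsilon$. In particular, $f-f^\star\ge\epsilon$ on the nonnegative quadrant.

Let $p_0,p_1,3p_2,p_3$ be the Gibbs probabilities with mean $x=(u,v)$. Then
$$u=p_1-p_3,\qquad v=p_2+p_3,\qquad p_0p_1p_3=p_2^3,$$
and

$$\nabla\psi^*(\nabla\psi(x)-\tau c)=\frac{\big(p_1e^{-b\tau}-p_3e^{\epsilon\tau},\ \ p_2e^{-a\tau}+p_3e^{\epsilon\tau}\big)}{p_0+p_1e^{-b\tau}+3p_2e^{-a\tau}+p_3e^{\epsilon\tau}}. \tag{8}$$

The mass $p_3$ of the minimizer grows during an epoch. If it remains too small to affect the mean, the restart forgets this growth and recomputes $p_3\approx v^3/u$.

To quantify this, let $\nu$ be a probability measure on $[0,\bar\tau]$ and define

$$x^+=\int\nabla\psi^*(\nabla\psi(x)-\tau c)\,d\nu(\tau),\qquad m_a=\int e^{-a\tau}d\nu(\tau),\qquad Q(x)=\frac{v^{3/2}}u. \tag{9}$$

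**Lemma 3.** *Let $0<\eta\le1/10$. Suppose that $u,v>0$, $u+3v\le\eta$ and $Q(x)e^{\epsilon\bar\tau}\le\eta\,m_b$. Then $u^+/(m_bu)$ and $v^+/(m_av)$ both lie in $[1-4\eta,1+4\eta]$. In particular,*
$$Q(x^+)\le\frac{(1+4\eta)^{3/2}}{1-4\eta}\cdot\frac{m_a^{3/2}}{m_b}\,Q(x).$$

*Proof.* We have $p_0=1-u-3v+p_3\ge1-\eta$, $p_1\ge u$ and $p_2\le v$. Since $v^3/u=Q^2u=Qv^{3/2}$ and $Q,v\le1$, it follows that $p_3\le2Q\min(u,v)$. Hence
$$p_3e^{\epsilon\bar\tau}\le2\eta\,m_b\min(u,v).$$
Thus $p_1/u\in[1,1+2\eta]$, $p_2/v\in[1-2\eta,1]$, and the denominator of (8) lies in $[1-\eta,1+\eta]$. Integrate (8) and use $m_b\le m_a$. Both ratios lie between $\frac1{1+\eta}-\frac{2\eta}{1-\eta}\ge1-4\eta$ and $\frac{1+2\eta}{1-\eta}\le1+4\eta$. □

By (2), an epoch of length $T$ is the map (9) with $\bar\tau=T^2/(2r)$ and
$$m_a=m_a(T)=\Big(\frac{aT^2}{2r}\Big)^{-r/2}\int_0^{T\sqrt{a/(2r)}}r\theta^{r-1}e^{-\theta^2}d\theta.$$
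The integral is bounded and increases with its upper limit. Since $a\le b\le4a$,

$$2^{-r}m_a(T)\le m_b(T)\le m_a(T)\le C_r(aT^2)^{-r/2},\qquad m_b(T)\ge m_{4a}(1)\,T^{-r}\ \text{ for }T\ge1. \tag{10}$$

### 4.2 Convergence rate

For a schedule with $T_j\ge1$, not necessarily monotone, and $N\ge1$, put
$$S_j=\sum_{i<j}\log(1+T_i),\qquad \mathcal R_N=\min_{j<N}\frac{1+S_j}{T_j^2}\le1.$$

**Theorem 2.** *Let $T_j\ge1$ for all $j$.*

*(a) Every maximum-entropy instance with $\|\nabla f\|\le G$ on $\mathcal X$ satisfies $f(x_N)-f^\star\le C\,\mathcal R_N$, where $C$ depends only on $r,\psi,x_0,G$.*

*(b) Suppose that $\sup_j(2r\log T_j-S_j)<\infty$, and let $\psi$ be given by (7). There are $G=G(r)$ and a nonempty open set $\Omega$ with the following property. For each $N$, some linear $f$ with $\|\nabla f\|\le G$ satisfies $f(x_N)-f^\star\ge\mathcal R_N$ for all $x_0\in\Omega$.*

*(c) The schedule is safe for all maximum-entropy instances if and only if $\mathcal R_N\to0$. Otherwise, for (7) and one linear $f$, the points $x_j$ converge geometrically to a non-optimal vertex from a nonempty open set.*

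*Proof.* (a) Let $d=\operatorname{diam}\mathcal X$. For $t\le1$ we have $\|Z(t)-z_j\|\le G$, so each Gibbs probability stays above $e^{-Gd}$ times its initial value. On $\mathcal X$, the function $\rho$ is a minimum of nonnegative affine functions. Therefore $\rho(Y(t))\ge e^{-Gd}\rho(x_j)$ for $t\le1$, and (2) gives $\rho(x_{j+1})\ge e^{-Gd}T_j^{-r}\rho(x_j)$. As $S_j\ge j\log2$, we obtain
$$\log(1/\rho(x_j))\le C(1+S_j).$$

There is $\kappa>0$ such that, for every unit vector $e$, the points of $\mathcal V$ that maximize $\langle e,\cdot\rangle$ to within $\kappa$ lie in a common facet. Otherwise, passing to a subsequence would give one subset of $\mathcal V$, contained in no facet, whose points all maximize a limiting nonzero linear form. This is impossible.

Apply this with $e=z/\|z\|$. The Gibbs mass off that facet is at most $Ce^{-\kappa\|z\|}$, so $\rho(\nabla\psi^*(z))\le Ce^{-\kappa\|z\|}$. Hence $\|z_j\|$, and with it $D(x^\star,z_j)$, is at most $C(1+S_j)$. Lemma 1(a) and the monotonicity of $f(x_j)$ prove (a).

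(b) By (10), we can fix $a=a(r)\ge1$ such that $m_a(T)\le(6\cdot2^rT)^{-2}$ for all $T\ge1$. Whenever Lemma 3 applies with $\eta=1/10$, it gives
$$0<u^+\le\frac u2,\qquad0<v^+\le\frac v2,\qquad Q(x^+)\le3\cdot2^rm_a^{1/2}Q(x)\le\frac{Q(x)}{1+T}.$$
Let $B=\sup_j(r\log T_j-S_j/2)$ and
$$\Omega=\Big\{u,v>0:\ u+3v<\tfrac1{10},\ \ Q<\tfrac1{10}m_{4a}(1)e^{-B-1}\Big\}.$$
Take $x_0\in\Omega$. Suppose that Lemma 3 applied in all epochs before $j$, and that $\epsilon T_j^2\le1+S_j$. Then
$$Q(x_j)e^{\epsilon T_j^2/(2r)}\le Q(x_0)e^{-S_j+(1+S_j)/4}\le\tfrac1{10}m_{4a}(1)e^{-B-S_j/2}\le\tfrac1{10}m_b(T_j),$$
so it applies in epoch $j$ too. With $\epsilon=\mathcal R_N$, this induction keeps $x_N$ in the positive quadrant. Thus $f(x_N)-f^\star\ge\mathcal R_N$, and $\|c\|\le5a$.

(c) Sufficiency follows from (a). If $\epsilon=\inf_N\mathcal R_N>0$, then $T_j^2\le(1+S_j)/\epsilon$ for all $j$, and so $B<\infty$. The induction in (b) now continues forever, and both coordinates shrink by a factor of at least two in each epoch. □

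In Proposition 1 the contributions of the epochs add up. Here only the best single epoch counts, and it pays a logarithmic price for every earlier one. The schedule $T_j=(j+1)^\gamma$, $\gamma\ge0$, is safe for this class exactly when $\gamma>1/2$. For $T_j=2^j$, the worst-case error at the restart times has order $\log^2t/t^2$, where $t$ is the total elapsed time.

## 5 The restart heuristics

In continuous time, the two rules used in [8] end an epoch at
$$T^{\rm speed}=\inf\Big\{t>0:\tfrac d{dt}\|\dot X\|^2<0\Big\},\qquad T^{\rm grad}=\inf\Big\{t>0:\tfrac d{dt}f(X)>0\Big\}.$$
To trigger them, we append a coordinate $w\in[-1,1]$ to the example of Section 4.1.

**Theorem 3.** *Take the d.g.f. $\psi(x)+w^2/2$, with $\psi$ from (7), and the objective $\langle c,x\rangle+w^2/2$, with $\epsilon=1$ and $a$ sufficiently large in terms of $r$. There are infinitely many epochs, with lengths in a compact subset of $(0,\infty)$, and the restart points converge to the origin, whose optimality gap is $1$:*

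*(a) under speed restart, for a nonempty open set of initial points;*

*(b) under gradient restart, for at least one initial point.*

*Proof.* Let $J$ solve $\ddot J+\frac{r+1}t\dot J+J=0$ with $J(0)=1$ and $\dot J(0)=0$. It is a multiple of $t^{-r/2}$ times the Bessel function of order $r/2$, so it has a first positive zero $t_1$. From $\frac d{dt}(t^{r+1}\dot J)=-t^{r+1}J$ we get $\dot J<0$ on $(0,t_1]$. We can therefore fix $0<t_-<t_+<t_1<t_2$ such that:

- $\dot J\ddot J/t$ is bounded below by a positive constant on $(0,t_-]$, since it tends to $(r+2)^{-2}$ at $0$;
- $\dot J\ddot J<0$ at $t_+$, since this holds at $t_1$;
- $\dot J<0$ and $\frac d{dt}(J\dot J)>0$ on $[t_1,t_2]$.

If an epoch starts with $|w|$ small, the constraint on $w$ is inactive on $[0,t_2]$ and the third coordinate equals $wJ(t)$. The planar part, which we denote by $\hat X$, evolves independently. Let
$$\Omega_\eta=\big\{0<u<\eta v,\ \ u+3v<\eta,\ \ Q<\eta e^{-(b+1)t_2^2}\big\}.$$
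This set is open and nonempty, and Lemma 3 applies on it to all epochs of length at most $t_2$.

Choose $a$ so large that $m_a\le\min(J(t_+)/2,\,4^{-r-1})$ on $[t_-,t_2]$. On that interval, $m_a^{3/2}/m_b\le1/2$ by (10), and $\max(m_b/m_a)<1$ by compactness. For small $\eta$, Lemma 3 therefore gives

$$x\in\Omega_\eta,\ \ T\in[t_-,t_2]\quad\Longrightarrow\quad x^+\in\Omega_\eta,\ \ v^+\le J(t_+)\,v. \tag{11}$$

As $\eta\to0$, we have $p_1/v\to0$, $p_3/v\to0$, $p_2/v\to1$ and $p_0\to1$, uniformly on $\Omega_\eta$. By (8) and (2),

$$\hat X(t)/v\to(0,m_a(t))\quad\text{in }C^2[0,t_2],\text{ uniformly on }\Omega_\eta. \tag{12}$$

For (a), start in the open set where $x\in\Omega_\eta$, $0<w<\eta$ and $v<\eta w$. The planar velocity vanishes at $t=0$, so (12) gives
$$\tfrac12\tfrac d{dt}\|\dot X\|^2=w^2\dot J\ddot J+\mathcal O(v^2t).$$
For small $\eta$ this is positive on $(0,t_-]$ and negative at $t_+$. Hence $T^{\rm speed}\in[t_-,t_+]$ and $J(t_+)w\le w^+\le J(t_-)w$. By (11), the open set is invariant and all three coordinates tend to zero.

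Part (b) also needs a shooting argument, given in Section B of the supplementary material. □

## 6 Discretization

The direct Euler scheme [8, Equation (8)], with step size $s$ and $\lambda_l=r/(r+l)$, is

$$x^{(l+1)}=\lambda_l\nabla\psi^*(z^{(l)})+(1-\lambda_l)x^{(l)},\qquad z^{(l+1)}=z^{(l)}-\frac{ls}r\nabla f(x^{(l+1)}). \tag{13}$$

The *corrected scheme* [8, Algorithm 1] replaces $x^{(l)}$ on the right by a proximal gradient step from it. For a fixed regularizer and fixed parameters, that step has length $\mathcal O(s)$ [8, Section 4.2].

Restarting after $L$ steps means starting again from $x^{(L)}$ and $\nabla\psi(x^{(L)})$ with $l=0$. We reset the counter in both equations, as a restart of (1) requires. The printed Algorithm 2 of [8] keeps the global counter in the dual step.

**Theorem 4.** *Let $\psi$ be given by (7).*

*(a) For every $s>0$ and every integer $L\ge3$, there is a linear $f$ for which the restart points of (13), restarted every $L$ steps, converge to a non-optimal vertex from a nonempty open set.*

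*(b) Let $T\ge1$, and restart the corrected scheme every $\lceil T/\sqrt s\rceil$ steps. There are a linear $f$ and an initial point for which no function $g$ with $g(t)\to0$ as $t\to\infty$ bounds the error after $k$ total steps by $g(k\sqrt s)$, for all $k$ and all sufficiently small $s$.*

*Proof.* For $f=\langle c,\cdot\rangle$, an epoch of (13) is the map (9). The measure $\nu$ gives mass $\lambda_l\prod_{l<i<L}(1-\lambda_i)>0$ to the point $sl(l-1)/(2r)$, for $0\le l<L$.

(a) Since $L\ge3$, we have $0<\nu(\{0\})<1$. Take $\epsilon=1$. As $a\to\infty$, both $m_a$ and $m_b$ tend to $\nu(\{0\})$. For large $a$ we thus have $m_a<1$ and $m_a^{3/2}/m_b<1$. For small $\eta$, Lemma 3 shows that $u$, $v$ and $Q$ stay positive and contract by a fixed factor in each epoch. Its hypotheses persist, and the restart points tend to $0$.

(b) Use the instance of Theorem 2(c) for $T_j\equiv T$, and let $L=\lceil T/\sqrt s\rceil$. Within an epoch the dual iterates do not depend on the primal ones. The corrections therefore change its output by $\mathcal O(Ls)=\mathcal O(\sqrt s)$.

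The indices below $l$ carry total mass $\prod_{i=l}^{L-1}i/(i+r)$. If $s\to0$ and $l/L\to\theta\in(0,1]$, this mass tends to $\theta^r$, while $sl(l-1)\to\theta^2T^2$. So $\nu$ converges weakly to the measure of a continuous epoch of length $T$.

The integrand in (9) is jointly continuous in $(x,\tau)$. By induction, the $j$-th discrete restart point tends to $x_j$ as $s\to0$. At step $k=jL$ the error thus has a limit of at least $\epsilon$, while $k\sqrt s\ge jT$. Since $j$ is arbitrary, no such $g$ exists. □

Without restart, and for $r\ge3$, the bound of [8, Theorem 3] has exactly the form excluded in (b), with $g(t)=C/t^2$. We do not claim that the corrected scheme fails to converge for a fixed $s$.

## 7 Conclusion

The assumptions that give the accelerated mirror descent ODE its $\mathcal O(1/t^2)$ rate do not guarantee that its restarted version reaches the minimum. We found the exact safety condition for nondecreasing schedules over all bounded strongly convex d.g.f.s on compact sets, and a second one for maximum-entropy mirror maps. Both adaptive heuristics can fail as well.

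The cause is the overwriting of the dual variable. If a restart keeps $Z$ and moves $X$ to $\nabla\psi^*(Z)$, then Lemma 1(a) telescopes, and the best error at the ends of the first $N$ epochs is at most $r^2D(x^\star,z_0)/\sum_{j<N}T_j^2$ on every instance. We leave open whether gradient restart can fail from an open set, and what the worst-case rate of the restarted corrected scheme is at a fixed step size.

# Supplementary material

## A Proof of Lemma 2

Fix $j$ and put $g_j=-(\sigma_j,K_j)$. For $\alpha\in[-\frac1{50},\tau_j+\frac1{50}]^2$, define on $\mathcal V$
$$E(y)=\varphi(y)-\langle g_j-\alpha,y\rangle.$$
Because $\bar\varphi$ is the convex envelope of a continuous function on a compact set,

$$g_j-\alpha\in\partial\bar\varphi(y)\iff y\in\operatorname{conv}\big(\operatorname{argmin}_{\mathcal V}E\big). \tag{14}$$

**The minimizers of $E$.** The definitions give
$$E(P_{i+1})-E(P_i)=(\sigma_i-\sigma_j-\alpha_1)\Delta_i,$$
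$$E(R_i)=\tfrac12\big(E(P_i)+E(P_{i+1})\big)-(K_i-K_j-\alpha_2)h_i.$$

For $i<j$, we have $\sigma_j-\sigma_i\ge3/4$ and $K_j-K_i\ge1$. Both $E(P_i)$ and $E(R_i)$ then exceed $E(P_{i+1})$. The same holds for $i=j$ if $\alpha_1,\alpha_2>0$.

For $i>j$, (6) gives $0\le K_j+\alpha_2\le2K_j\le K_i/10$. Therefore
$$\kappa_i:=\frac{2(K_i-K_j-\alpha_2)h_i}{\Delta_i}\in\Big[0.9\,\frac{\tau_{i-1}}8,\ \frac{\tau_{i-1}}8\Big],$$
and
$$E(R_i)-E(P_i)=\tfrac{\Delta_i}2(\sigma_i-\sigma_j-\kappa_i-\alpha_1),$$
$$E(P_{i+1})-E(R_i)=\tfrac{\Delta_i}2(\sigma_i-\sigma_j+\kappa_i-\alpha_1).$$
If $i\ge j+2$, then $\sigma_i-\sigma_j-\kappa_i\ge\frac34\tau_j+\frac58\tau_{i-1}\ge\frac{11}8\tau_j>\alpha_1$. So $E$ increases strictly along $P_{j+2},R_{j+2},P_{j+3},\dots$, and $E(0)>E(P_{j+2})$ by continuity.

The point $M$ is never a minimizer, since (6) gives
$$E(M)-E(P_{j+1})\ge K_j-1-3\big((j+1)\tau_j+1\big)>0.$$

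Only $P_j,R_j,P_{j+1},R_{j+1},P_{j+2}$ remain. Using $\sigma_{j+1}-\sigma_j=\frac34\tau_j$ and the range of $\kappa_{j+1}$, we conclude:

1. If $\alpha_1<0.625\,\tau_j$, all minimizers are vertices of $\mathcal T_j$. For $\alpha=0$, all three vertices are minimizers.
2. If $\alpha_1,\alpha_2>0$, all minimizers are vertices of $\mathcal T_{j+1}$. The unique minimizer is then $R_{j+1}$ when $0.64\,\tau_j<\alpha_1<0.86\,\tau_j$, and $P_{j+2}$ when $\alpha_1>0.875\,\tau_j$.

By item 1 and (14), $\bar\varphi$ is affine on $\mathcal T_j$ with gradient $g_j$. Thus $\nabla\psi(x)=g_j+\mu x$ on $\operatorname{int}\mathcal T_j$.

**The mirror trajectory.** Start at $x=(u,v)\in\operatorname{int}\mathcal T_j$ and write $\tau=t^2\in[0,\tau_j]$. Then $Z=g_j+\mu x-(\tau,\tau)$. Since $Z-\mu Y\in\partial\bar\varphi(Y)$, relation (14) applies to $Y$ with
$$\alpha=(\tau,\tau)+\mu(Y-x).$$
Each coordinate of $\alpha$ is within $\mu\operatorname{diam}\mathcal X\le4\mu\le1/50$ of $\tau$.

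For $\tau\le0.6\,\tau_j$, item 1 gives $Y\in\mathcal T_j$. As $Y$ maximizes $\langle Z,\cdot\rangle-\psi$, it is the projection of $x-(\tau,\tau)/\mu$ onto $\mathcal T_j$. This projection is
$$Y=\big(\max(u-\tau/\mu,\,u_{j+1}),\ \max(v-\tau/\mu,\,0)\big).$$
Indeed, this point is the projection onto the quadrant $P_{j+1}+\mathbb R^2_+$, which contains $\mathcal T_j$. It lies in $\mathcal T_j$ because the upper edges of that triangle have slopes of absolute value less than $1$. So the second coordinate of $Y$ vanishes for $\mu h_j\le\tau\le0.6\,\tau_j$, and $Y=P_{j+1}$ for $\mu\Delta_j\le\tau\le0.6\,\tau_j$.

For $\tau\ge0.5\,\tau_j$, item 2 applies. Altogether, $Y\in\mathcal T_{j+1}$ for all $\tau\ge\mu\Delta_j$. Moreover, $Y$ equals $P_{j+1}$, $R_{j+1}$ and $P_{j+2}$ when $\tau/\tau_j$ lies in $[0.5,0.6]$, $[0.7,0.8]$ and $[0.9,1]$, respectively.

**The average.** In (2), the interval $[0,\tau]$ has weight $(\tau/\tau_j)^{r/2}$. This function is convex, so each of the three intervals above has weight at least $200\mu$. The barycentric coordinates of a point $(u',v')$ with respect to $\mathcal T_{j+1}$ are
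$$\frac{u'-u_{j+2}}{\Delta_{j+1}}-\frac{v'}{2h_{j+1}},\qquad\frac{v'}{h_{j+1}},\qquad\frac{u_{j+1}-u'}{\Delta_{j+1}}-\frac{v'}{2h_{j+1}}.$$
The times $\tau\ge\mu\Delta_j$ contribute at least $200\mu$ to the average of each coordinate. The earlier times subtract at most
$$\frac{\Delta_j}{\Delta_{j+1}}\Big(\frac{\mu\Delta_j}{\tau_j}\Big)^{r/2}+\frac{h_j}{h_{j+1}}\Big(\frac{\mu h_j}{\tau_j}\Big)^{r/2}\le\frac{\mu\,2^{-j}}{\tau_{j-1}^2}+\mu^{r/2}\le2\mu.$$
All three barycentric coordinates of $X(T_j)$ are therefore positive. □

## B Proof of Theorem 3(b)

We keep the notation of Section 5, and write $m=m_a$ and $q=w^2/(3av)$. The function $\langle c,\hat X(t)\rangle$ is nonincreasing, by (2) and the monotonicity of $\nabla\psi^*$. Also $J\dot J\le0$ on $[0,t_1]$. So no gradient restart occurs before $t_1$. By (12), as $\eta\to0$,

$$\frac1{3av}\,\frac d{dt}f(X(t))=qJ\dot J+\dot m+o(1)\quad\text{in }C^1[t_1,t_2], \tag{15}$$

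uniformly on $\Omega_\eta$.

**The limiting map.** Differentiating the formula for $m$ gives
$$\dot m=\frac rt\big(e^{-at^2/(2r)}-m\big)<0,\qquad\ddot m+\frac{r+1}t\dot m=-ae^{-at^2/(2r)}.$$
On $[t_1,t_2]$, the function $m$ has exact order $a^{-r/2}$ as $a\to\infty$, and the exponential terms are negligible. For large $a$ we thus have $\ddot m>0$ there, and $m(t_2)<J(t_2)^2$. Since $J(t_1)=0$, there is $t^*\in(t_1,t_2)$ with $J(t^*)^2=m(t^*)$.

For $q>0$, the function $qJ\dot J+\dot m$ has positive derivative on $[t_1,t_2]$. It vanishes at $T$ exactly when $q=A(T)$, where
$$A=-\frac{\dot m}{J\dot J}>0,\qquad\dot A<0\quad\text{on }(t_1,t_2].$$
In the limit $\eta\to0$, the next value of $q$ is $A^+(T)$, where $A^+=AJ^2/m$. The map $F=A^+\circ A^{-1}$ fixes $q^*=A(t^*)$.

We have $AA^+=\dot m^2/(m\dot J^2)$. The differential equations for $m$ and $J$ yield
$$\frac d{dt}\log(AA^+)=-\frac{2ae^{-at^2/(2r)}}{\dot m}-\frac{\dot m}m+\frac{2J}{\dot J}>0,$$
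because $\dot m$, $J$ and $\dot J$ are negative on $(t_1,t_2]$. At $t^*$, where $A=A^+$, this says $\dot A^+>-\dot A>0$. Hence $F'(q^*)<-1$. Choose a small compact interval $I$ centered at $q^*$, inside $A((t_1,t_2))$, whose endpoints $F$ sends strictly outside $I$, on opposite sides.

**Shooting.** Take $\eta$ small. For every $x\in\Omega_\eta$ and $q\in I$, the value $|w|=\sqrt{3avq}$ is small. By (15), $\frac d{dt}f(X)$ has a unique zero in $(t_1,t_2)$, and crosses it with positive slope. This zero is $T^{\rm grad}$, and it depends continuously on $(x,w)$. By (12), the next value of $q$ is $F(q)+o(1)$ uniformly. It therefore still falls outside $I$, on the respective sides, when $q$ is an endpoint of $I$. By (11), $x^+\in\Omega_\eta$.

Fix $x_0\in\Omega_\eta$, and let $I_0$ be the interval of $w_0>0$ for which $q_0\in I$. Suppose that on a compact interval $I_j$ the values $q_0,\dots,q_j$ lie in $I$, and that $q_j$ maps $I_j$ onto $I$. Then $q_{j+1}$ is continuous on $I_j$ and takes values on both sides of $I$. It therefore maps some compact subinterval $I_{j+1}$ onto $I$.

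For $w_0\in\bigcap_jI_j$, every epoch has length in $(t_1,t_2)$. Then $x_j\to0$ by (11), and $w_j\to0$ because $q_j$ stays in $I$. □
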